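# Error Bounds for Smoothed Tucker Decomposition by Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothed Tucker decomposition (STD) estimates a tensor by expanding it in a few basis functions and penalizing the rank of the coefficient tensor. Imaizumi and Hayashi (2017) bounded its error for tensor recovery and tensor interpolation. We give a short proof of both bounds. The main step truncates each unfolding of the estimator at the true rank and applies the triangle inequality twice. This replaces the subspace decompositions, subdifferentials and singular value perturbation theorems of earlier analyses. The proof covers all values of the regularization parameters and gives explicit constants. Examples show that the dependence of these constants on the tuning cannot be removed.

## 1. Introduction

Many data sets, such as videos and brain images, are tensors observed with noise or with missing entries. Two kinds of structure help to reconstruct them. *Low rank* limits the number of latent factors. *Smoothness* ties neighboring entries together, so that even an unobserved slice can be predicted.

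STD combines the two in one convex problem. The main results of Imaizumi & Hayashi (2017), hereafter IH, are their Theorem 5, a Frobenius error bound for recovery, and their Theorem 6, a uniform error bound for interpolation. Both are derived from a general three-term bound.

The difficulty in such results is that the estimator need not have low rank, while the bound must involve only the rank of the truth. The usual remedy splits the error along the singular subspaces of the truth and shows that one part dominates the other.

**Contributions** We split the estimator instead, along its own singular value decomposition (SVD). The nuclear norm is additive over this split by definition, and the leading part is close to the truth because it is a best low-rank approximation. These two observations remove the difficulty.

The resulting proof has three features.

- Few tools: the deterministic part uses only elementary norm inequalities and the Eckart–Young inequality, whose short proof is included.
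- One estimate: both theorems follow from the same bound on the coefficients, with no cone condition or case analysis.
- Explicit constants: IH leave their constants unspecified. We compute them for every tuning. The recovery constant is absolute when the basis is orthonormal on the grid and the penalties are set at the noise level.

**Related Works** The closest analysis is that of Tomioka et al. (2011), who extend the matrix argument of Negahban & Wainwright (2011) to tensors. We keep their first step, which compares the objective at the estimator and at the truth. We also use their Hölder-type inequality, with a shorter derivation. Koltchinskii et al. (2011) and Oymak & Hassibi (2013) work with subdifferentials.

Our key inequality, Lemma 2, is not new as a statement. The shortest earlier route to it that we know uses Mirsky's singular value inequality, as in Oymak et al. (2011) and Zhang (2026). What we offer is its proof by truncation. The fact that truncation at most doubles an error is familiar from the pruning step of greedy algorithms (Needell & Tropp, 2009; Lee & Bresler, 2010). The noise estimate is the standard net argument (Vershynin, 2018).

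## 2. Preliminaries

Let $\mathcal X=\mathbb R^{I_1\times\cdots\times I_K}$, $N=\prod_k I_k$ and $I_{\setminus k}=N/I_k$. For a matrix, $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ denote the nuclear, spectral and Frobenius norms. The SVD gives
$$
|\langle A,B\rangle|\le\|A\|_{\rm op}\|B\|_*,\qquad \|B\|_*\le\sqrt{\operatorname{rank}B}\,\|B\|_F. \tag{1}
$$

Let $B=\sum_j s_ju_jv_j^T$ be an SVD with $s_1\ge s_2\ge\cdots$, and let $B_r$ be the sum of its first $r$ terms. The inequality of Eckart & Young (1936) is
$$
\|B-B_r\|_F\le\|B-A\|_F\qquad\text{if }\operatorname{rank}A\le r. \tag{2}
$$
To see it, let $P$ project orthogonally onto the column space of $A$. The numbers $p_j=\|Pu_j\|^2$ lie in $[0,1]$ and sum to at most $r$. Hence $\|B-A\|_F^2\ge\|B-PB\|_F^2=\sum_js_j^2(1-p_j)\ge\sum_{j>r}s_j^2$.

### 2.1. Tucker Rank

The Tucker rank of a tensor $W$ is the list of the ranks of its unfoldings $W_{(1)},\dots,W_{(K)}$. The overlapped Schatten 1-norm and the mean spectral norm are
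$$
\|W\|_s=\frac1K\sum_{k=1}^K\|W_{(k)}\|_*,\qquad \|W\|_m=\frac1K\sum_{k=1}^K\|W_{(k)}\|_{\rm op}.
$$

### 2.2. Application Problems for Tensors

We observe
$$
Y=\mathfrak X(X^*)+\mathcal E\in\mathbb R^n,
$$
where $X^*\in\mathcal X$ is unknown, $\mathfrak X$ lists $n$ fixed distinct entries of a tensor, and $\mathcal E$ is noise. *Recovery* is the case $n=N$. *Interpolation* asks for values at unobserved positions, possibly off the grid.

## 3. STD: Smoothed Tucker Decomposition

This section recalls the model and estimator of IH.

### 3.1. Smoothness on Tensors

For each mode $k$, take $M^{(k)}\le I_k$ uniformly bounded basis functions $\phi^{(k)}_m$ on $[0,1]$. Let $\mathcal W=\mathbb R^{M^{(1)}\times\cdots\times M^{(K)}}$. For $g\in[0,1]^K$, let $\phi(g)\in\mathcal W$ have entries $\prod_k\phi^{(k)}_{m_k}(g_k)$.

A coefficient tensor $W\in\mathcal W$ defines the function $g\mapsto\langle W,\phi(g)\rangle$. Its values on the grid form a tensor $\Phi W\in\mathcal X$. As in IH, the coefficients are identifiable, that is, $\Phi$ is injective. For $X=\Phi W$ we write $W_X=W$ and $f_X(g)=\langle W_X,\phi(g)\rangle$.

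The basis enters our bounds through three finite constants:
$$
a=\min_{\|W\|_F=1}\|\Phi W\|_F>0,\qquad b=\max_{\|W\|_F=1}\|\mathfrak X(\Phi W)\|,\qquad L=\sup_g\|\phi(g)\|_F .
$$
Thus any normalization of the basis is allowed.

### 3.2. Objective Function

Given a convex set $\Theta\subset\Phi(\mathcal W)$ and $\lambda_n,\mu_n\ge0$, the estimator $\hat X$ is any solution of
$$
\min_{X\in\Theta}\ \frac1{2n}\|Y-\mathfrak X(X)\|^2+\lambda_n\|W_X\|_s+\mu_n\|W_X\|_F^2. \tag{3}
$$
We write $\hat W=W_{\hat X}$ and $W^*=W_{X^*}$.

## 4. Theoretical Analysis

Fix positive integers $R_1^W,\dots,R_K^W$. Let $\tilde\Theta$ consist of those $X\in\Theta$ for which $W_X$ has Tucker rank at most $(R_1^W,\dots,R_K^W)$. Put
$$
d_k=\sqrt{I_k}+\sqrt{I_{\setminus k}},\qquad D=\frac1K\sum_k d_k,\qquad \rho=\frac1K\sum_k\sqrt{R_k^W},\qquad \rho_M=\frac1K\sum_k\sqrt{M^{(k)}}.
$$
The noise in coefficient space is $G=\frac1n\Phi^*\mathfrak X^*(\mathcal E)$, where $\Phi^*$ and $\mathfrak X^*$ are the adjoints. Every numbered result below is proved in Part A of the supplemental material.

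### 4.1. Error Bound with $W^*$

**Assumption 1** (Restricted strong convexity, RSC). *There is $C_X>0$ such that, for all $X\in\Theta$,*
$$
\frac1{2n}\|\mathfrak X(X-X^*)\|^2\ge C_X\|X-X^*\|_F^2 .
$$

For recovery this always holds, with $C_X=1/(2n)$. IH print the condition with $X$ in place of $X-X^*$. If $\Theta$ is symmetric, their form implies ours, because $(X-X^*)/2\in\Theta$. For general $\Theta$ the condition has to be read on differences. A segment parallel to $\ker\mathfrak X$ and disjoint from it satisfies the printed form, yet all its points generate the same data.

The next lemma is the only place where low rank is used.

**Lemma 2.** *If $W\in\mathcal W$ has Tucker rank at most $(R_1^W,\dots,R_K^W)$, then every $V\in\mathcal W$ satisfies*
$$
\|W\|_s+\|V-W\|_s-\|V\|_s\le6\rho\,\|V-W\|_F .
$$

Combined with the minimality of $\hat X$, it gives a deterministic bound.

**Proposition 3.** *Suppose that $X^*\in\tilde\Theta$ and the RSC condition holds. For all $\lambda_n,\mu_n\ge0$ and $\nu\ge\|G\|_m$,*
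$$
\|\hat W-W^*\|_F\le\frac{6\lambda_n\rho}{a^2C_X}+e(\nu),\qquad\text{where}\quad e(\nu)=\frac{(\nu-\lambda_n)_+\,\rho_M+2\mu_n\|W^*\|_F}{a^2C_X+\mu_n}.
$$

The first part of $e(\nu)$ is the cost of taking $\lambda_n$ below the noise level. The second is the bias of the ridge penalty.

### 4.2. Bound on the Noise

Define
$$
\nu_n=\frac{6b\sigma D}{n},\qquad \delta=\sum_{k=1}^K\exp(-2d_k^2).
$$
Since $d_k^2\ge4\sqrt N$, we have $\delta\le K\exp(-8\sqrt N)$.

**Lemma 4.** *If the noise is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, then $\|G\|_m\le\nu_n$ with probability at least $1-\delta$.*

### 4.3. Applications

IH state their theorems through a number $\kappa_n$ satisfying $\kappa_n\ge c\,(\frac2n\|\mathfrak X^*(\mathcal E)\|_m+\lambda_n)$ for a constant $c>0$. They also impose a condition on $\mu_n$. We use only the consequence $\lambda_n\le\kappa_n/c$, and we allow every $\mu_n\ge0$.

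The tuning affects the constants through the finite, nonrandom number
$$
\gamma=\frac{a^2C_X\,e(\nu_n)}{\kappa_n\rho}.
$$
If $\lambda_n\ge\nu_n$ and $\mu_n\|W^*\|_F\le\kappa_n$, then $\gamma\le2$.

#### 4.3.1. Tensor Recovery

**Theorem 5** (IH, Theorem 5). *Suppose that $n=N$, $X^*\in\tilde\Theta$ and the noise is i.i.d. $\mathcal N(0,\sigma^2)$. Take $C_X=1/(2n)$. Let $\kappa_n=C_{10}\sigma D/n$ with $C_{10}>0$, and let $\lambda_n\le\kappa_n/c$. With probability at least $1-\delta$,*
$$
\|\hat X-X^*\|_F^2\le C_{11}\sigma^2\Big(\frac1K\sum_{k=1}^K\big(\sqrt{I_k}+\sqrt{I_{\setminus k}}\big)\Big)^2\Big(\frac1K\sum_{k=1}^K\sqrt{R_k^W}\Big)^2,
$$
*where $C_{11}=\big(2bC_{10}(6/c+\gamma)/a^2\big)^2$.*

For example, take $c=1$, $\lambda_n=\kappa_n=\nu_n$ and $\mu_n\|W^*\|_F\le\nu_n$. Then $C_{11}\le96^2(b/a)^4$. If the basis is orthonormal on the grid up to a common scale, then $a=b$ and this constant is absolute.

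#### 4.3.2. Tensor Interpolation

**Theorem 6** (IH, Theorem 6). *Suppose that $X^*\in\tilde\Theta$, the RSC condition holds and the noise is i.i.d. $\mathcal N(0,\sigma^2)$. Let $\kappa_n=C_{20}\sigma D/\sqrt n$ with $C_{20}>0$, and let $\lambda_n\le\kappa_n/c$. With probability at least $1-\delta$,*
$$
\sup_{g\in[0,1]^K}|f_{\hat X}(g)-f_{X^*}(g)|\le\frac{C_{21}\sigma}{\sqrt n}\Big(\frac1K\sum_{k=1}^K\big(\sqrt{I_k}+\sqrt{I_{\setminus k}}\big)\Big)\Big(\frac1K\sum_{k=1}^K\sqrt{R_k^W}\Big),
$$
*where $C_{21}=LC_{20}(6/c+\gamma)/(a^2C_X)$.*

For example, suppose that the whole grid is observed and the basis is orthonormal for the uniform probability on it. Then $a=b=\sqrt n$, and the tuning above gives $C_{21}\le96L$ for every grid size.

### 4.4. Comparison to Related Studies

Table 1 lists how each approach brings the true rank into the bound. IH defer their proofs to a supplement that was not available to us. Their main text derives the theorems from a bound of the type proved by Tomioka et al. (2011), with an additional term for smoothness.

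| Approach | What is split | What is then required |
|---|---|---|
| Negahban & Wainwright (2011); Tomioka et al. (2011) | The error, along the row and column spaces of the truth | Decomposability of the nuclear norm, then a cone inequality |
| Koltchinskii et al. (2011) | The noise and the error, along the same spaces | The subdifferential of the nuclear norm and first-order optimality |
| Oymak et al. (2011); Zhang (2026) | The singular values of the error | Mirsky's inequality |
| This paper | The estimator, along its own SVD | The triangle inequality, (1) and (2) |

*Table 1. The low-rank step in different proofs.*

The third route is short once one grants Mirsky's theorem, $\sum_j|s_j(A)-s_j(B)|\le\|A-B\|_*$, but that perturbation theorem then carries the work. Our proof of Lemma 2 is about as short and relies only on facts established in Section 2. The price is the constant $6$, where Mirsky's theorem gives $2$.

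The passage from matrices to tensors is also shorter. Tomioka et al. obtain $|\langle G,\Delta\rangle|\le\|G\|_m\|\Delta\|_s$ from the dual of the overlapped norm. Here it follows from the arithmetic–geometric mean inequality; see (5) below.

## 5. Discussion

The constants in Theorems 5 and 6 cannot be made independent of the tuning. Part B of the supplemental material shows that a uniform $C_{11}$ is impossible without regularization, and also when $\mu_n>0$ is fixed and $X^*$ grows. It further shows that $C_{21}$ must grow with $L$. These are properties of the estimator, so they also constrain the unspecified constants of IH.

The proof also identifies where smoothness helps. Since $\Phi$ acts by an injective matrix on each mode, $X^*$ and $W^*$ have the same Tucker rank, so the gain does not come from the rank. It comes from the dimension. Lemma 4 uses only $d_k^2\ge M^{(k)}+M^{(\setminus k)}$, where $M^{(\setminus k)}=\prod_{k'\ne k}M^{(k')}$. Both theorems therefore remain true with $\sqrt{I_k}+\sqrt{I_{\setminus k}}$ replaced throughout by $\sqrt{M^{(k)}}+\sqrt{M^{(\setminus k)}}+t$, for any $t\ge0$.

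## Supplemental Material

### A. Proofs

**Proof of Lemma 2.** Fix $k$ and put $A=W_{(k)}$, $B=V_{(k)}$ and $r=R_k^W$. Add the triangle inequalities
$$
\|A\|_*\le\|A-B_r\|_*+\|B_r\|_*,\qquad \|B-A\|_*\le\|A-B_r\|_*+\|B-B_r\|_* .
$$
Since $\|B_r\|_*+\|B-B_r\|_*=\|B\|_*$, we get
$$
\|A\|_*+\|B-A\|_*-\|B\|_*\le2\|A-B_r\|_*\le2\sqrt{2r}\,\|A-B_r\|_F\le4\sqrt{2r}\,\|B-A\|_F .
$$
The second step is (1), as $\operatorname{rank}(A-B_r)\le2r$. The third is $\|A-B_r\|_F\le\|A-B\|_F+\|B-B_r\|_F$ together with (2). Average over $k$ and use $4\sqrt2<6$. ∎

**Proof of Proposition 3.** Let $\Delta=\hat W-W^*$, which we may assume is nonzero. The objective (3) is no larger at $\hat X$ than at $X^*$. Expanding both squares and applying the RSC condition gives
$$
(a^2C_X+\mu_n)\|\Delta\|_F^2\le\langle G,\Delta\rangle+\lambda_n\big(\|W^*\|_s-\|\hat W\|_s\big)-2\mu_n\langle W^*,\Delta\rangle. \tag{4}
$$
By (1), $|\langle G,\Delta\rangle|\le\|G_{(k)}\|_{\rm op}\|\Delta_{(k)}\|_*$ for every $k$. A geometric mean is at most the arithmetic mean, so
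$$
|\langle G,\Delta\rangle|\le\prod_k\|G_{(k)}\|_{\rm op}^{1/K}\prod_k\|\Delta_{(k)}\|_*^{1/K}\le\|G\|_m\|\Delta\|_s\le\nu\|\Delta\|_s. \tag{5}
$$
Thus the right side of (4) is at most
$$
\lambda_n\big(\|W^*\|_s+\|\Delta\|_s-\|\hat W\|_s\big)+(\nu-\lambda_n)_+\|\Delta\|_s+2\mu_n\|W^*\|_F\|\Delta\|_F .
$$
Lemma 2 bounds the first term by $6\lambda_n\rho\|\Delta\|_F$, and (1) gives $\|\Delta\|_s\le\rho_M\|\Delta\|_F$. Divide by $(a^2C_X+\mu_n)\|\Delta\|_F$. ∎

**Proof of Lemma 4.** Fix $k$. The matrix $G_{(k)}$ has size $p\times q$ with $p+q\le d_k^2$. The unit spheres of $\mathbb R^p$ and $\mathbb R^q$ have $1/4$-nets of sizes at most $9^p$ and $9^q$. Moreover, $\|G_{(k)}\|_{\rm op}\le2\max u^TG_{(k)}v$, where $u$ and $v$ range over these nets (Vershynin, 2018, Sections 4.2 and 4.4).

Each $u^TG_{(k)}v$ equals $\frac1n\langle\mathcal E,\mathfrak X(\Phi U)\rangle$, where $U_{(k)}=uv^T$ and $\|U\|_F=1$. It is therefore a centered Gaussian with standard deviation at most $b\sigma/n$. The Gaussian tail bound and a union bound give
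$$
\Pr\big(\|G_{(k)}\|_{\rm op}>6b\sigma d_k/n\big)\le9^{p+q}\exp(-9d_k^2/2)\le\exp(-2d_k^2).
$$
Outside these $K$ events, averaging over $k$ gives $\|G\|_m\le\nu_n$. ∎

**Proof of Theorems 5 and 6.** By Lemma 4, Proposition 3 applies with $\nu=\nu_n$ with probability at least $1-\delta$. Since $\lambda_n\le\kappa_n/c$, it yields
$$
\|\hat W-W^*\|_F\le\frac{(6/c+\gamma)\,\kappa_n\rho}{a^2C_X}.
$$
For Theorem 5, $n=N$ gives $\|\hat X-X^*\|_F\le b\|\hat W-W^*\|_F$. Substitute $C_X=1/(2n)$ and $\kappa_n=C_{10}\sigma D/n$, and square.

For Theorem 6, the Cauchy–Schwarz inequality gives $|f_{\hat X}(g)-f_{X^*}(g)|\le L\|\hat W-W^*\|_F$ for every $g$. Substitute $\kappa_n=C_{20}\sigma D/\sqrt n$. ∎

### B. Dependence of the Constants

These examples are not used in the proofs. In all three, $n=N$, $\Theta=\Phi(\mathcal W)$ and $\rho=1$. Bellec (2018) studies such effects for general convex penalties.

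*No regularization.* Let $K=2$, $M^{(k)}=I_k=I$ and $\lambda_n=\mu_n=0$. Then $\|\hat X-X^*\|_F^2=\|\mathcal E\|^2$ concentrates at $\sigma^2I^2$, whereas $\sigma^2D^2\rho^2=4\sigma^2I$. So $C_{11}$ must grow with $I$.

*Fixed ridge penalty.* Let $a=b=1$, and fix any $\lambda_n\ge0$ and $\mu_n>0$. The derivative of (3) along $s\mapsto s\hat X$ vanishes at $s=1$. This gives $(1+2n\mu_n)\|\hat X\|_F\le\|Y\|$, and hence
$$
\|\hat X-X^*\|_F\ge\frac{2n\mu_n\|X^*\|_F-\|\mathcal E\|}{1+2n\mu_n}.
$$
The right side is unbounded as $X^*$ is scaled up. So $C_{11}$ must depend on $X^*$ unless $\mu_n\|W^*\|_F$ is controlled.

*The factor $L$.* Let $a=b=\sqrt n$, $\lambda_n=\nu_n$, $\mu_n=0$ and $W^*=t\phi(g)$ with $\phi(g)\ne0$. The same derivative gives $\langle\Delta-G,\hat W\rangle=-\nu_n\|\hat W\|_s$.

For fixed noise, Proposition 3 shows that $\Delta$ stays bounded as $t\to\infty$. Thus $\hat W/t\to\phi(g)$. Since $\phi(g)$ has rank one, $\|\phi(g)\|_s=\|\phi(g)\|_F$, and so
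$$
f_{\hat X}(g)-f_{X^*}(g)\ \longrightarrow\ \langle G,\phi(g)\rangle-\nu_n\|\phi(g)\|_F=\frac{\sigma\|\phi(g)\|_F}{\sqrt n}\,(Z-6D),
$$
where $Z$ is standard normal. As $g$ is arbitrary, any $C_{21}$ valid for all $X^*$ is at least of order $L$. This matches the bound $96L$ in Section 4.3.2.
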